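# The Best Order of Approximation for State-Space Filters with Fixed Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive filter summarizes the past in a fixed list of numbers. The Laplace-Gaussian filter (LGF) keeps a mean and a covariance, and its error cannot be pushed beyond second order in $\gamma^{-1}$, where $\gamma$ measures the information in one observation. We find the best order attainable by any filter that keeps $m$ real numbers and updates them continuously. The state is $d$-dimensional, with $m\ge d$ and fixed nonsingular linear Gaussian dynamics. The observations come from an exponential family satisfying a nondegeneracy condition. The best order for posterior expectations is then an explicit integer, equal to $m(m+5)/2$ when $d=1$, and the best order for the posterior mean is one higher. The memory of the LGF supports order $5+2\lceil d/2\rceil$ and no more. The lower bound is a worst-case bound over any open set of data. A filter that stores slightly altered observations attains it, uniformly in time after a fixed burn-in, and locally uniformly off a null set of data. We verify the nondegeneracy condition for almost every log-linear Poisson population of at least $2d$ neurons.

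**Keywords:** Laplace's method, recursive Bayesian estimation, lower bounds, neural decoding

## 1. Introduction

An on-line filter cannot return to data it has discarded, so its accuracy is limited by what it stores. In this article we compute that limit for a class of state-space models used in neural decoding.

Suppose that the state $x_t\in\mathbb R^d$ and the observation $y_t\in\mathbb R^d$ follow

$$
x_{t+1}\mid x_t\sim N(Fx_t,W),\qquad p(y_t\mid x_t)\propto\exp\{\gamma[y_t\cdot x_t-\psi(x_t)]\},\tag{1}
$$

where the omitted factor does not involve $x_t$. Here $y_t$ is the normalized sufficient statistic of the data collected at time $t$. We wish to approximate $E[g(x_t)\mid y_{1:t}]$ as $\gamma\to\infty$, and we say that an error $O(\gamma^{-a})$ has order $a$.

Koyama, Castellanos Pérez-Bolde, Shalizi and Kass (2010) studied the *Laplace-Gaussian filter* (LGF), which replaces each posterior by a Gaussian whose moments come from Laplace's method. They obtained order two uniformly in time. Their Corollary 3 states that further Laplace terms do not raise this order. The barrier could come from the Gaussian shape, or from keeping only the $d(d+3)/2$ numbers in a mean and a covariance. Their argument does not separate the two.

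We determine the barrier due to memory. List the nonconstant monomials in $d$ variables by nondecreasing degree. Let $\delta(i)$ be the degree of the $i$th, with $\delta(i)=0$ for $i\le0$. Under the conditions of Section 3, the best order for a continuously updated memory of $m\ge d$ numbers is

$$
\rho(m)=\delta(m+1)+\sum_{j\ge0}\delta(m+1-jd)-2.\tag{2}
$$

For a scalar state, the two numbers kept by the LGF therefore suffice for order seven, and no continuous filter does better with two numbers.

An informal count explains the seven. Suppose that we store the last two observations and restart from a fixed prior. A small change in the older observation absorbs the linear part of the error in the log prior, leaving a term of size $\gamma^{-1}x^2$. In one step of the dynamics, the resulting coefficient of $x^j$ acquires a factor $\gamma^{-j}$. Adjusting both stored numbers cancels the linear and quadratic terms and leaves $\gamma^{-4}x^3$. Once the mean and variance are matched, a cubic term changes expectations only through a further factor $\gamma^{-3}$.

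Obstructions to *exact* finite-dimensional filtering are classical (Hazewinkel, Marcus and Sussmann 1983; Ferrante and Runggaldier 1990). Small-noise expansions give upper bounds in continuous time. Examples are the filters of Picard (1986) and the cumulant recursions of Kurisaki (2026), who also bounds the number of variables used. Emerson (2026) bounds the dimension of exact quantum filters by the rank of a past-to-future derivative, and studies its singular values numerically as a measure of approximate memory. Feng and Meng (2026) bound the number of bits needed for finite hidden Markov models. We know of no earlier determination of the best order for a given memory in model (1).

Our filter combines familiar ideas: limited-memory filtering (Jazwinski 1968), projection on a parametric family (Brigo, Hanzon and Le Gland 1999), and synthetic data as a posterior summary (Manousakas et al. 2020). As in Boyen and Koller (1998), projection errors are controlled by forgetting. The rate of forgetting is that of Theorem 4 of Koyama et al.; see also Atar and Zeitouni (1997). The lower bound uses the antipodal argument of DeVore, Howard and Micchelli (1989). The new ingredient is an exact calculation of the size of the Jacobian determinants of the filter, which yields both bounds. Similar degree counts arise for flat kernel matrices (Barthelmé and Usevich 2021).

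Section 2 describes the filter and Section 3 states the bounds. Section 4 treats neural decoding, and Section 5 discusses limitations. The appendices contain the proofs.

## 2. The pseudo-observation filter (POF)

An *$m$-filter* is a recursion $s_t=U_t(s_{t-1},y_t)$ with a fixed initial value, states in a subset of $\mathbb R^m$, and continuous maps $U_t$. Its estimates $\hat E[g(x_t)\mid y_{1:t}]$ may be arbitrary functions of $s_t$. All maps may depend on $t$, $\gamma$ and the model, and no modulus of continuity is imposed. Throughout,

$$
m=kd+r,\qquad k\ge1,\quad 0\le r<d,\qquad \varepsilon=\gamma^{-1}.
$$

We write $\pi(g)$ for expectation under $\pi$. The distribution $\mathcal B_y\pi$ is obtained from $\pi$ by one exact prediction step followed by conditioning on $y$.

### 2.1 Algorithm

The POF stores $s=(\theta,\xi_1,\dots,\xi_k)$. Each $\xi_i\in\mathbb R^d$ is a pseudo-observation. The remaining numbers $\theta\in\mathbb R^r$, with $|\theta|\le\gamma^{1/2}$, specify the prior

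$$
p_\theta(x)\propto\exp\Big\{-\tfrac12x^TW^{-1}x+\varepsilon\sum_{a=1}^r\theta_aQ_a(x)\Big\}.
$$

The $Q_a$ are fixed quadratic forms, so $p_\theta$ is Gaussian for large $\gamma$, and $p_0=N(0,W)$. Let $\Pi_s$ be the exact filtered distribution obtained by starting from $p_\theta$ and observing $\xi_1,\dots,\xi_k$.

The filter matches $m$ fixed moments $x^\alpha$, $\alpha\in I$, which include the mean. When $m=d(d+3)/2$, they are all the moments of degree one and two. The $Q_a$ and $I$ are specified in Appendix A.

1. Set $s_0=0$ and $t=1$.
2. (Update) Observe $y_t$ and form $\mathcal B_{y_t}\Pi_{s_{t-1}}$.
3. (Compression) Choose $s_t$, as described below, so that $\Pi_{s_t}$ has the same moments indexed by $I$.
4. Report $\Pi_{s_t}$, advance $t$, and return to step 2.

### 2.2 Implementation

Step 3 is defined by continuation. Write $s_{t-1}=(\theta,\xi_1,\dots,\xi_k)$ and $y=y_t$. Let $p$ be the predictive density obtained from $p_\theta$ after observing $\xi_1$. For $z=(\vartheta,\eta_1,\dots,\eta_k)$ and $0\le\tau\le1$, let $\pi_{z,\tau}$ be the filtered distribution obtained from the observations $\eta_{1:k}$ and the prior proportional to

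$$
p^{1-\tau}p_0^{\tau}\exp\Big\{\varepsilon\sum_a\vartheta_aQ_a\Big\}.\tag{3}
$$

Put $M(z,\tau)=(\pi_{z,\tau}(x^\alpha))_{\alpha\in I}$ and solve

$$
\dot z=-(\partial_zM)^{-1}\partial_\tau M,\qquad z(0)=(0,\xi_2,\dots,\xi_k,y).\tag{4}
$$

This moves from $\mathcal B_y\Pi_{s_{t-1}}$ to $\Pi_{z(1)}$ while holding the moments fixed.

The Jacobian can degenerate near a null set of data. We therefore set

$$
s_t=\chi\,z(1)+(1-\chi)\,z(0),\tag{5}
$$

where $\chi=\chi_\gamma(\xi_1,\dots,\xi_k,y)$ is a continuous cutoff constructed in Appendix A. Where $\chi=0$, equation (4) is not solved and the filter just drops its oldest entry.

## 3. Theoretical results

### 3.1 Regularity conditions

**(C.1)** $F$ is invertible, $W$ is positive definite, and $x_1$ has a nonsingular Gaussian distribution. None of these depends on $\gamma$.

**(C.2)** $\psi$ is real-analytic on $\mathbb R^d$ and does not depend on $\gamma$. Its Hessian $H(u)$ is everywhere positive definite.

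Thus $\nabla\psi$ is an analytic diffeomorphism onto a connected open set $\mathcal Y$. Write $\mu$ for its inverse, and put $C=F^TW^{-1}$ and $A_u=H(u)^{-1}C$.

A further condition is necessary, because the Kalman filter is exact when $\psi$ is quadratic. Consider exterior products $P_1\wedge\dots\wedge P_n$ of polynomials or power series without constant terms, graded by total degree. A product with a repeated monomial vanishes, so the lowest possible degree is

$$
D(n)=\delta(1)+\dots+\delta(n),\qquad D(n)=0\ \text{ for } n\le0.
$$

Let $\Lambda_n$ be the finite-dimensional component of this degree, with $\Lambda_0=\mathbb R$. Let $\operatorname{in}(\cdot)$ denote projection on it. Write $[f]_u$ for the Taylor series of $x\mapsto f(u+x)-f(u)$, and $A^*$ for the substitution $x\mapsto Ax$ in every factor. Define linear maps $T_u:\Lambda_n\to\Lambda_{n+d}$ by

$$
T_u\omega=(\det C)^{-1}A_u^*\operatorname{in}\big(\omega\wedge[\partial_1\psi]_u\wedge\dots\wedge[\partial_d\psi]_u\big).\tag{6}
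$$

**(C.3)** For every $k\ge1$ and $0\le j\le d$, the analytic function

$$
\Omega_{k,j}(u_0,\dots,u_{k-1})=T_{u_{k-1}}\cdots T_{u_0}(x_1\wedge\dots\wedge x_j)
$$

is not identically zero. Here $x_1,\dots,x_d$ denote the coordinate functions.

**Meaning of (C.3).** Each observation perturbs the log posterior in $d$ directions. The condition says that these directions, accumulated over time, fill the polynomial degrees from the bottom without gaps. When $d=1$, the space $\Lambda_n$ is spanned by $x\wedge x^2\wedge\dots\wedge x^n$. In these bases $T_u$ is multiplication by a nonzero multiple of $\psi^{(n+2)}(u)$. For $d=1$, therefore, (C.3) holds exactly when $\psi$ is not a polynomial.

### 3.2 Main theoretical results

Write $\rho=\rho(m)$ and $\ell=\rho+k+1$. We call the last $\ell$ observations the *window*.

**Theorem 1 (accuracy of the POF).** *Assume (C.1)–(C.3) and $m\ge d$. For large $\gamma$ the POF is an $m$-filter. There is an open set $\mathcal W\subset\mathcal Y^\ell$, whose complement in $\mathcal Y^\ell$ is null, with the following property. For compact sets $K\subset\mathcal Y$ and $K'\subset\mathcal W$, and any smooth $g$ of at most exponential growth,*

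$$
\begin{aligned}
\hat E[g(x_t)\mid y_{1:t}]&=E[g(x_t)\mid y_{1:t}]+O(\gamma^{-\rho}),\\
\hat E[x_t\mid y_{1:t}]&=E[x_t\mid y_{1:t}]+O(\gamma^{-\rho-1}).
\end{aligned}
$$

*The bounds are uniform over $t\ge\ell$ and over records with entries in $K$ and window in $K'$.*

Neither order can be improved, even by a filter designed for one time and one small region of the data.

**Theorem 2 (lower bound for all $m$-filters).** *Assume (C.1)–(C.3) and $m\ge d$. Let $K\subset\mathcal Y$ be compact and let $\mathcal O\subset\mathcal Y^\ell$ be nonempty and open. There are $c,\gamma_0>0$ such that, for all $\gamma\ge\gamma_0$, $t\ge\ell$ and $y_{1:t-\ell}\in K^{t-\ell}$, every $m$-filter satisfies*

$$
\sup_{\mathcal O}\ \max_{|\alpha|\le\delta(m+1)}\big|\hat E[x_t^\alpha\mid y_{1:t}]-E[x_t^\alpha\mid y_{1:t}]\big|\ge c\gamma^{-\rho},\tag{7}
$$

$$
\sup_{\mathcal O}\big|\hat E[x_t\mid y_{1:t}]-E[x_t\mid y_{1:t}]\big|\ge c\gamma^{-\rho-1}.\tag{8}
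$$

*The suprema are over windows in $\mathcal O$.*

Evaluating (2) gives the following.

**Corollary 3 (optimal orders).** *Under (C.1)–(C.3), the optimal order for posterior expectations, in the sense of Theorems 1 and 2, is*

- *$3$ when $m=d$;*
- *$5+2\lceil d/2\rceil$ when $m=d(d+3)/2$, the memory of the LGF;*
- *$m(m+5)/2$ when $d=1$;*
- *asymptotic to $(d!)^{1/d}m^{1+1/d}/(d+1)$ as $m\to\infty$ with $d$ fixed.*

*The optimal order for the posterior mean is one higher.*

### 3.3 Memory cost

The POF does not rely on unlimited precision. The case $n=1$ of Proposition 9 below shows that $s\mapsto\Pi_s(g)$ has bounded derivatives while the $\xi_i$ stay in a compact subset of $\mathcal Y$. Rounding each stored number toward zero to a multiple of $\gamma^{-\rho-1}$ thus adds $O(\gamma^{-\rho-1})$ to the error of each compression. The proof of the error bounds in Theorem 1 is unaffected. On the records covered by that theorem, $O(\log\gamma)$ bits per number suffice.

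## 4. Application to neural decoding

### 4.1 Model setup

Given the state, let $N$ neurons have independent Poisson spike counts $n_{i,t}$ with means $\gamma a_i\exp(\beta_i\cdot x_t)$, where $a_i>0$. This is the model of Koyama et al. (2010, Section 4.1), with the expected counts scaled by $\gamma$ and the dynamics held fixed. It has the form (1), with

$$
y_t=\gamma^{-1}\sum_{i=1}^Nn_{i,t}\beta_i,\qquad\psi(x)=\sum_{i=1}^Na_ie^{\beta_i\cdot x}.\tag{9}
$$

Condition (C.2) holds when the slopes $\beta_i$ span $\mathbb R^d$.

### 4.2 Results

**Theorem 4 (nondegeneracy).** *Assume (C.1) and fix $a_1,\dots,a_N>0$. If $d=1$, model (9) satisfies (C.2) and (C.3) whenever some slope is nonzero. If $d\ge2$ and $N\ge2d$, it satisfies them for almost every choice of slopes on the unit sphere, and also for almost every choice in $\mathbb R^d$.*

The restrictions on the record in Theorem 1 can be dropped for data generated by a stable model, if errors are measured in probability.

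**Theorem 5 (accuracy for random spike trains).** *Suppose that model (9) satisfies (C.1)–(C.3), that $m\ge d$, and that $F$ has spectral radius less than one. For data drawn from the model, the two errors in Theorem 1 are $O_P(\gamma^{-\rho})$ and $O_P(\gamma^{-\rho-1})$, uniformly in $t\ge\ell$.*

The simulations of Koyama et al. use $F=0.94I$, $W=0.019I$, $N=100$, slopes uniform on the sphere, and $d=6,10,20,30$. Theorem 4 covers these populations with probability one. Table 1 gives the orders.

**Table 1.** Orders attainable with the memory of the LGF.

| State dimension $d$ | 1 | 6 | 10 | 20 | 30 |
|---|---|---|---|---|---|
| Numbers stored | 2 | 27 | 65 | 230 | 495 |
| Second-order LGF | 2 | 2 | 2 | 2 | 2 |
| Optimal, all expectations | 7 | 11 | 15 | 25 | 35 |
| Optimal, posterior mean | 8 | 12 | 16 | 26 | 36 |

**Integer counts.** Theorem 2 lets $y_t$ vary over an open set, whereas spike counts are integers. The distinction disappears if the filter's estimates are continuous in $s_t$ and the attainable values of $y_t$ are dense. For $d\ge2$ and $N>d$, density holds for almost all slopes whose convex hull contains $0$ in its interior.

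To see this, write $\sum c_i\beta_i=0$ with all $c_i>0$. Dirichlet's approximation theorem gives integers $n_i\ge1$ with $\sum n_i\beta_i$ arbitrarily small. The closed semigroup generated by the slopes therefore contains each $-\beta_i$ and is a group. By Kronecker's theorem this group is $\mathbb R^d$ for almost all slopes. In other cases, Theorem 2 concerns filters required to be accurate at all real values of the statistic in some open set.

## 5. Discussion

In model (1), under our conditions, the second-order barrier of the LGF comes from its Gaussian shape. Even $d$ stored numbers give order three. Memory imposes its own barrier (2), which grows faster than linearly in $m$.

The results have several limits. The lower bound is a worst-case statement about continuous filters, and we do not claim an average-case version. Constants depend on $d$, $m$ and the model, so Table 1 does not predict errors at moderate $\gamma$. We make no claim about running time, and step 3 is considerably more involved than an LGF update. Our errors are measured against the exact posterior. As Koyama et al. emphasize, the error in estimating the state itself may be dominated by posterior uncertainty.

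Finally, (C.1) excludes state noise that shrinks with $\gamma$. It also excludes singular noise, as in position–velocity models. Our argument depends on gaining a factor $\gamma^{-1}$ at each step, and it does not determine the best order in those settings.

## APPENDIX A. Proofs of theorems

We first estimate the Jacobian determinants of the exact filter (Proposition 9). Both bounds are then read from this estimate.

Functions may depend on $\varepsilon$ and on auxiliary parameters, such as time or data in a compact set. Bounds refer to $\varepsilon\to0$ and are uniform in these parameters. We say that $f=O(\varepsilon^a)$ *locally* if $f$ and each of its derivatives are $O(\varepsilon^a)$ on each compact set.

- A smooth $f$ is *regular* if $f=O(1)$ locally and $|f(x)|\le c\gamma^ce^{c|x|}$ for some $c$.
- A regular $f$ is *slow* if $\partial^\alpha f=O(\varepsilon^{|\alpha|})$ on compact sets for every $\alpha$. We then put $f^\sharp=\sum_{|\alpha|\ge1}\varepsilon^{-|\alpha|}\partial^\alpha f(0)x^\alpha/\alpha!$, a formal series with each coefficient bounded.
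- A positive smooth density $p$ is *admissible* if it is log-concave and $\nabla\log p=O(1)$ locally. Then $p/p(0)$ is regular and is bounded away from zero on compact sets.

We use two consequences of the fact that no nonzero $n$-fold exterior product has degree below $D(n)$. First, replacing each factor $P$ by $[P]_u$ leaves an element of $\Lambda_n$ unchanged. Second, if $h(x)=Ax+O(|x|^2)$, then

$$
\operatorname{in}\Big(\bigwedge_if_i\circ h\Big)=A^*\operatorname{in}\Big(\bigwedge_if_i\Big).\tag{10}
$$

For $Z\sim N(0,H(u)^{-1})$, covariance is an inner product on polynomials without constant term. It induces an inner product on $\Lambda_n$:

$$
\Big\langle\bigwedge_iG_i,\bigwedge_iP_i\Big\rangle_u=\det\big[\operatorname{Cov}(G_i(Z),P_j(Z))\big].
$$

For $\eta\in\mathcal Y$, let $\nu_\eta$ be the probability density proportional to $\exp\{\gamma[\eta\cdot x-\psi(x)]\}$. The following form of Laplace's method is proved in Appendix B.

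**Lemma 6.** *Let $f,g,p$ be regular, with $p$ positive and bounded away from zero on compact sets. Put $\pi_\eta\propto p\nu_\eta$ and $u=\mu(\eta)$.*

*(a) $\pi_\eta(f)-f(\mu(\eta))=O(\varepsilon)$ locally in $\eta\in\mathcal Y$.*

*(b) Suppose that $[f]_u$ and $[g]_u$ have no terms of degree below $i\ge1$ and $j\ge1$, respectively. Let $f_i$ and $g_j$ be their terms of those degrees. Uniformly for $\eta$ in a compact set,*

$$
\operatorname{Cov}_{\pi_\eta}(f,g)=\varepsilon^{(i+j)/2}\big\{\operatorname{Cov}(f_i(Z),g_j(Z))+O(\varepsilon^{1/2})\big\}.
$$

Let $q(x'\mid x)$ be the transition density. For a filtered density $\pi$, let $p^+$ be the next predictive density. Define $Lf(x')=E[f(x)\mid x']$ under the joint density $\pi(x)q(x'\mid x)$.

**Lemma 7.** *Let $\pi\propto p\nu_y$, with $p$ admissible and $y$ in a compact subset of $\mathcal Y$. Put $u=\mu(y)$ and*

$$
h(v)=\mu(y+Cv)-u=A_uv+O(|v|^2).
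$$

*If $f$ is regular, then $Lf$ is slow and, coefficient by coefficient,*

$$
(Lf)^\sharp=[f]_u\circ h+O(\varepsilon).\tag{11}
$$

*Moreover, $p^+$ is admissible, and $\varepsilon\log(p^+/p_0)$ is slow up to an additive constant.*

*Proof.* Put $b(x)=p(x)\exp(-\tfrac12x^TCFx)/p(0)$. Expanding the exponent of $q$ gives

$$
Lf(x')=\nu_\eta(fb)/\nu_\eta(b),\qquad\eta=y+\varepsilon Cx'.
$$

Lemma 6(a) and the chain rule give (11) and the derivative bounds on compact sets.

For the growth bound, note that the density of $x$ given $x'$ is strongly log-concave. Its modulus is at least the smallest eigenvalue $\lambda>0$ of $CF$. The gradient of its logarithm at $u$ is $\nabla\log p(u)+Cx'-CFu$, so its mode has norm $O(1+|x'|)$. Along each ray from the mode, the density at distance $R$ is $e^{-\lambda R^2/2}$ times a nonincreasing function. The distance from the mode is therefore stochastically smaller than the norm of a $N(0,\lambda^{-1}I)$ vector. Hence $E[e^{c|x|}\mid x']\le c'e^{c'|x'|}$, as required.

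Marginals of log-concave functions are log-concave (Prékopa 1973), so $p^+$ is log-concave. The remaining claims follow from $\nabla\log(p^+/p_0)=C^TL(\mathrm{id})$, whose components are slow. ∎

**Lemma 8.** *Let $f=(f_1,\dots,f_n)$ be slow. There are $O\in SO(n)$, regular functions $g_i$, and homogeneous polynomials $P_i$ of degree $\delta(i)$ with bounded coefficients, such that*

$$
(Of)_i=\text{const}+\varepsilon^{\delta(i)}g_i,\qquad g_i=P_i+O(\varepsilon)\text{ locally},\qquad\bigwedge_iP_i=\operatorname{in}\Big(\bigwedge_if_i^\sharp\Big).
$$

*Some $P_i$ may be zero.*

*Proof.* Apply the QR factorization to the coefficients of the first $n$ monomials in $f_1^\sharp,\dots,f_n^\sharp$. This gives $O\in SO(n)$ such that $(Of)_i^\sharp$ contains none of the first $i-1$ monomials. In particular it has no term of degree below $\delta(i)$. Let $P_i$ be its term of degree $\delta(i)$.

The function $(Of)_i-(Of)_i(0)-\varepsilon^{\delta(i)}P_i$ has vanishing derivatives at $0$ through order $\delta(i)$. Its higher derivatives are $O(\varepsilon^{\delta(i)+1})$ on compact sets. By Taylor's theorem it is $O(\varepsilon^{\delta(i)+1})$ locally. Division by a power of $\varepsilon$ preserves the growth bound, so $g_i$ is regular. The last identity holds because $\det O=1$. ∎

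Now run the exact filter from an admissible prior through observations $y_1,\dots,y_k$ in a compact subset of $\mathcal Y$. Put $u_s=\mu(y_s)$, and let $\pi$ be the final filtered density. The *score* of a parameter is the derivative of a log density with respect to it, taken modulo constants.

Select $n$ parameters, in chronological order. The first $n_0\le d$ are parameters of the prior, with prior scores $\gamma f_1,\dots,\gamma f_{n_0}$, where the $f_a$ are slow. The others are coordinates of the observations. Let $n_s$ be the number selected up to time $s$, so that $n_k=n$. Call the selection *full* if it includes every coordinate of $y_{1:k}$. Define

$$
\kappa=\sum_{s=0}^kD(n_s)-2n,\qquad e(n)=D(n)+\sum_{j\ge0}D(n-jd)-2n.
$$

Since $n_s\ge n-(k-s)d$ and $n\le(k+1)d$,

$$
\kappa+D(n)\ge e(n).\tag{12}
$$

Equality holds for a full selection. The inequality is strict if $n_0>n-kd\ge0$. Also, by (2),

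$$
e(m+1)-e(m)=\rho.\tag{13}
$$

**Proposition 9.** *(a) The vector of scores of $\pi$ can be written as $Rg$, where $R$ is a matrix with $\det R=\varepsilon^\kappa$. The $g_i$ are regular and equal $P_i+O(\varepsilon)$ locally, where $P_i$ is homogeneous of degree $\delta(i)$ with bounded coefficients.*

*(b) For a full selection,*

$$
\bigwedge_iP_i=T_{u_{k-1}}\cdots T_{u_1}\omega+O(\varepsilon),\qquad\omega=\operatorname{in}(f_1^\sharp\wedge\dots\wedge f_{n_0}^\sharp\wedge x_1\wedge\dots\wedge x_d).
$$

*(c) For regular $G_1,\dots,G_n$, the Jacobian determinant of $(\pi(G_i))_i$ with respect to the selected parameters is*

$$
\varepsilon^{\kappa+D(n)}\Big\{\Big\langle\operatorname{in}\bigwedge_i[G_i]_{u_k},\ \bigwedge_iP_i\Big\rangle_{u_k}+O(\varepsilon^{1/2})\Big\}.
$$

*In particular, it is $O(\varepsilon^{e(n)})$.*

*Proof.* By Lemma 7, all the predictive densities involved are admissible. Differentiating the filtering recursion shows that a score $\phi$ at time $s$ becomes $L\phi$ at time $s+1$. The $a$th coordinate of the current observation has score $\gamma x_a=\gamma^2(\varepsilon x_a)$. The function $\varepsilon x_a$ is slow, with $(\varepsilon x_a)^\sharp=x_a$.

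At time 1, apply Lemma 8 to the $f_a$ and the selected $\varepsilon x_a$. This gives the representation in (a), with determinant

$$
\varepsilon^{-n_0-2(n_1-n_0)+D(n_1)}=\varepsilon^{D(n_0)+D(n_1)-2n_1},
$$

because $D(n_0)=n_0$. For a full selection it also gives $\bigwedge P_i=\omega$.

Suppose that the scores at time $s$ are $Rg$. At time $s+1$ they are $\operatorname{diag}(R,\gamma^2I)$ applied to the slow functions $Lg_i$ and the newly selected $\varepsilon x_a$. Lemma 8 restores the representation and multiplies the determinant by $\varepsilon^{D(n_{s+1})-2(n_{s+1}-n_s)}$. This proves (a).

For (b), let $h$ be as in Lemma 7 with $u=u_s$. By (11), $(Lg_i)^\sharp=[P_i]_u\circ h+O(\varepsilon)$. The identity $\nabla\psi(u+h(x))=y_s+Cx$ gives $x=C^{-1}[\nabla\psi]_u\circ h$. By (10) and translation invariance,

$$
\operatorname{in}\Big(\bigwedge_i([P_i]_u\circ h)\wedge x_1\wedge\dots\wedge x_d\Big)=T_u\bigwedge_iP_i.\tag{14}
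$$

Each step therefore applies $T_{u_s}$, up to $O(\varepsilon)$.

For (c), the derivative of $\pi(G)$ along a score $\phi$ is $\operatorname{Cov}_\pi(G,\phi)$. The determinant is thus $\varepsilon^\kappa\det[\operatorname{Cov}_\pi(G_i,g_j)]$. As in Lemma 8, rotate each of the lists $G$ and $g$ so that the Taylor series at $u_k$ of its $i$th member has no nonconstant term of degree below $\delta(i)$. Apply Lemma 6(b), and extract $\varepsilon^{\delta(i)/2}$ from row $i$ and from column $i$. Since $\operatorname{in}\bigwedge[g_i]_{u_k}=\bigwedge P_i+O(\varepsilon)$, the formula follows. ∎

**Choice of $Q_a$ and $I$.** By (C.3), there is $u^*$ such that $\Omega_{k,r}(u^*,\cdot)$ is not identically zero. For $a\le r$, let $Q_a$ be the quadratic Taylor term at $0$ of $v\mapsto\mu_a(\nabla\psi(u^*)+Cv)$. Equation (14) gives

$$
Q_1\wedge\dots\wedge Q_r\wedge x_1\wedge\dots\wedge x_d=T_{u^*}(x_1\wedge\dots\wedge x_r).\tag{15}
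$$

Products of $m$ distinct monomials with total degree $D(m)$ form a basis of $\Lambda_m$. We can therefore choose such a set $I$ of monomials for which

$$
\Gamma(y_1,\dots,y_k)=\Big\langle\bigwedge_{\alpha\in I}x^\alpha,\ \Omega_{k,r}(u^*,u_1,\dots,u_{k-1})\Big\rangle_{u_k}
$$

is not identically zero. Since $m\ge d$, the set $I$ contains all the linear monomials. The function $\Gamma$ is analytic on the connected set $\mathcal Y^k$. Hence $\mathcal G=\{\Gamma\ne0\}$ is open and has null complement in $\mathcal Y^k$.

**Proposition 10.** *Let $s=(\theta,\xi_{1:k})$ with $|\theta|\le\gamma^{1/2}$, and let $(\xi_1,\dots,\xi_k,y)$ range over a compact subset of $\mathcal Y\times\mathcal G$. For small $\varepsilon$, equation (4) has a solution on $[0,1]$, continuous in $(s,y)$. Its endpoint $z(1)=(\theta',\xi')$ satisfies*

$$
\theta'=O(1),\qquad\xi'=(\xi_2,\dots,\xi_k,y)+O(\varepsilon).
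$$

*For regular $G$, we have $\Pi_{z(1)}(G)-\mathcal B_y\Pi_s(G)=O(\varepsilon^\rho)$. The two distributions have the same mean.*

*Proof.* The Gaussian $p_\theta$ is uniformly strongly log-concave. So is the joint density of the first two states given $\xi_1$, and by Prékopa's theorem so is its marginal $p$. Together with Lemma 7, this shows that the priors (3) are uniformly admissible for $|\vartheta|\le\gamma^{1/2}$ and $0\le\tau\le1$.

The prior score of $\vartheta_a$ is $\gamma(\varepsilon^2Q_a)$, where $\varepsilon^2Q_a$ is slow and $(\varepsilon^2Q_a)^\sharp=Q_a$. The prior score of $\tau$ is $\log(p_0/p)$, which is $\gamma$ times a slow function by Lemma 7. There are $r+1\le d$ prior parameters in all, so Proposition 9 applies to any selection from $(\tau,z)$.

Restrict $z$ to the region where $|\vartheta|<\gamma^{1/2}$ and $\eta$ is within a small fixed distance of its initial value. There $|\Gamma(\eta)|$ is bounded below. By (15) and Proposition 9,

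$$
\det\partial_zM=\varepsilon^{e(m)}\{\Gamma(\eta)+O(\varepsilon^{1/2})\}.
$$

Now apply Cramer's rule to (4). Replacing a $\vartheta$ column by the $\tau$ column gives a determinant $O(\varepsilon^{e(m)})$. Replacing an $\eta$ column gives a selection with $n_0=r+1>m-kd$. Then (12) is strict, and the determinant is $O(\varepsilon^{e(m)+1})$. Hence $\dot\vartheta=O(1)$ and $\dot\eta=O(\varepsilon)$. The solution stays in the region up to $\tau=1$. It depends continuously on $(s,y)$ because the vector field is smooth.

Along the solution $M$ is constant, so the mean is preserved. The Schur complement formula, Proposition 9(c) and (13) give

$$
\frac d{d\tau}\pi_{z(\tau),\tau}(G)=\frac1{\det\partial_zM}\det\begin{pmatrix}\partial_zM&\partial_\tau M\\ \partial_z\pi_{z,\tau}(G)&\partial_\tau\pi_{z,\tau}(G)\end{pmatrix}=O(\varepsilon^{e(m+1)-e(m)})=O(\varepsilon^\rho).
$$

Integrating over $\tau$ completes the proof. ∎

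**Choice of the cutoff.** Exhaust $\mathcal Y\times\mathcal G$ by compact sets $K_j\subset\operatorname{int}K_{j+1}$. Let $j(\gamma)\to\infty$ so slowly that Proposition 10 applies on $K_{j(\gamma)+1}$ and gives there

$$
|\theta'|\le\gamma^{1/2},\qquad|\xi'-(\xi_2,\dots,\xi_k,y)|\le\gamma^{-1/2}.
$$

Let $\chi_\gamma$ be continuous with values in $[0,1]$, equal to one on $K_{j(\gamma)}$, and supported in $\operatorname{int}K_{j(\gamma)+1}$. Then (5) is continuous and preserves $|\theta|\le\gamma^{1/2}$. Each observation is altered at most $k$ times before it is dropped. For any data and any $t\ge k$, the entries of $s_t$ therefore satisfy

$$
|\xi_i-y_{t-k+i}|\le k\gamma^{-1/2}.\tag{16}
$$

Call a family of distributions *confined* if all its members give mass at least $1/2$ to one fixed ball.

**Lemma 11.** *Let $\pi,\pi'$ be confined, and let $y$ lie in a compact subset of $\mathcal Y$. Suppose that $\pi(G)-\pi'(G)=O(\varepsilon^a)$ for every uniformly bounded regular family $G$. Then*

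$$
\mathcal B_y\pi(G)-\mathcal B_y\pi'(G)=O(\varepsilon^{a+1})
$$

*for every regular family $G$. Both updated distributions give mass $1-O(\varepsilon)$ to the unit ball about $\mu(y)$.*

*Proof.* Let $p,p'$ be the two predictive densities. Every derivative of $q$ is bounded, so $p$ and $p'$ are regular. Confinement bounds them away from zero on compact sets. Applying the hypothesis to the families $\partial_{x'}^\alpha q(x'\mid\cdot)$, $x'\in\mathbb R^d$, shows that $\varepsilon^{-a}(p-p')$ is regular. With $\bar G=\mathcal B_y\pi'(G)$,

$$
\mathcal B_y\pi(G)-\bar G=\frac{\nu_y\big((G-\bar G)(p-p')\big)}{\nu_y(p)}.
$$

Lemma 6(a) gives $G(\mu(y))-\bar G=O(\varepsilon)$. A second application shows that the numerator is $O(\varepsilon^{a+1})$ and that the denominator is bounded below. The last claim follows from Lemma 6(a), applied to $|x-\mu(y)|^2$, and Markov's inequality. ∎

**Remark 1.** For records with entries in a compact $K\subset\mathcal Y$, the true filtered distributions $\pi_t$ are confined uniformly in $t$. To see this, take a ball containing the unit neighborhood of $\mu(K)$, start with Lemma 6(a) at $t=1$, and use the last claim of Lemma 11 inductively. The true predictive densities then have bounded derivatives and are locally bounded below. They are also log-concave, and hence admissible uniformly in $t$.

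**Proof of Theorem 1.** Let $\mathcal W$ consist of the windows in $\mathcal Y^\ell$ in which every $k$ consecutive entries lie in $\mathcal G$. This set is open and has null complement in $\mathcal Y^\ell$. Put $t_0=t-\rho-1\ge k$.

By (16), at each of the times $t_0+1,\dots,t$ the argument of $\chi_\gamma$ lies in a fixed compact subset of $\mathcal Y\times\mathcal G$ when $\gamma$ is large. At those times $\chi_\gamma=1$, and Proposition 10 applies with uniform constants.

The distributions $\Pi_{s_{t_0}},\dots,\Pi_{s_t}$ are confined, by (16) and Lemmas 6 and 7. The true distribution $\pi_{t_0}$ is confined by Remark 1, and its successors are confined by Lemma 11.

At time $t_0$, the hypothesis of Lemma 11 holds trivially with $a=0$. Alternating that lemma with Proposition 10 gives, for regular $G$,

$$
\Pi_{s_{t_0+j}}(G)-\pi_{t_0+j}(G)=O(\varepsilon^{\min(j,\rho)}),\qquad1\le j\le\rho+1.
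$$

This proves the first bound. The error at time $t-1$ is already $O(\varepsilon^\rho)$, so it is $O(\varepsilon^{\rho+1})$ after the last exact update. The last compression preserves the mean, which proves the second bound. ∎

The lower bound needs one more lemma.

**Lemma 12.** *Let $\Psi$ be a smooth map into $\mathbb R^{m+1}$, defined near a closed ball of radius $a$ in $\mathbb R^{m+1}$. Suppose that $\|(\partial\Psi)^{-1}\|\le1/\sigma$ on the ball. For every continuous map $S$ from the ball to $\mathbb R^m$, there are points $z,z'$ with $S(z)=S(z')$ and $|\Psi(z)-\Psi(z')|=a\sigma$.*

*Proof.* For a unit vector $v$, solve $\dot z=\tfrac12a\sigma(\partial\Psi)^{-1}v$ for unit time, starting at the center $z_0$. The speed is at most $a/2$, so the endpoint $z(v)$ exists and is continuous in $v$. It satisfies $\Psi(z(v))=\Psi(z_0)+\tfrac12a\sigma v$. By the Borsuk–Ulam theorem, a continuous map from the $m$-sphere to $\mathbb R^m$ identifies two antipodal points. Apply this to $v\mapsto S(z(v))$. ∎

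**Proof of Theorem 2.** Shrink $\mathcal O$ to a product of balls with closures in $\mathcal Y$, and enlarge $K$ to contain them. All observations not varied below are held fixed.

(i) *Moments.* Relabel the last $k+1$ observations as $y_0,\dots,y_k$. Let $z\in\mathbb R^{m+1}$ consist of the first $r+1$ coordinates of $y_0$ and all of $y_{1:k}$.

The predictive density at time 0 is admissible by Remark 1. The selected coordinates of $y_0$ are parameters of the prior at time 1, with scores $\gamma Lx_a$. By Lemma 7, Proposition 9 applies. Equations (11) and (14) give $\omega=T_{u_0}(x_1\wedge\dots\wedge x_{r+1})+O(\varepsilon)$. Hence

$$
\bigwedge_iP_i=\Omega+O(\varepsilon),\qquad\Omega=\Omega_{k,r+1}(u_0,\dots,u_{k-1}).
$$

By (C.3) and analyticity, we may choose a base point in $\mathcal O$ where $\Omega\ne0$. Choose $m+1$ monomials of total degree $D(m+1)$ whose exterior product has nonzero inner product with $\Omega$ there. Each has degree at most $\delta(m+1)$. Let $\Psi(z)$ be the vector of their true posterior expectations.

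On a small ball about the base point, independent of $\varepsilon$, Proposition 9 gives $|\det\partial\Psi|\ge c\varepsilon^{e(m+1)}$. It also shows that every $m\times m$ minor is $O(\varepsilon^{e(m)})$. By the cofactor formula and (13), $\|(\partial\Psi)^{-1}\|=O(\varepsilon^{-\rho})$.

The state of an $m$-filter at time $k$ is a continuous function of $z$. Lemma 12 gives two records with the same filter state whose true moment vectors differ by at least $c'\varepsilon^\rho$. The estimates agree on these records, so (7) follows.

(ii) *The mean.* Relabel the last $k+2$ observations as $y_0,\dots,y_{k+1}$. Define $z$, $\Omega$ and the base point from $y_0,\dots,y_k$ as before.

Select any $n$ coordinates of $z$, with scores $Rg$ at time $k$. Their scores at time $k+1$ are $RLg$, which do not depend on $y_{k+1}$. By Lemmas 7 and 8 and equation (10), these equal $R'g'$, where the $g_i'$ are regular and

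$$
\det R'=\varepsilon^{\kappa+D(n)},\qquad g_i'=P_i'+O(\varepsilon)\text{ locally},\qquad\bigwedge_iP_i'=A_{u_k}^*\bigwedge_iP_i+O(\varepsilon).
$$

For $\eta$ in the last ball of $\mathcal O$ and $1\le a\le d$, define the linear functional

$$
\lambda_{\eta,a}(P)=(H^{-1}\nabla P)_a(\mu(\eta)).
$$

When $y_{k+1}=\eta$, Lemma 6(b) gives $\gamma\operatorname{Cov}(x_a,g_i')=\lambda_{\eta,a}(P_i')+O(\varepsilon^{1/2})$.

A polynomial annihilated by all these functionals has zero gradient on an open set. The functionals therefore span the dual of the polynomials of degree at most $\delta(m+1)$ without constant term. Since $A_{u_k}^*\Omega\ne0$ at the base point, there are $m+1$ pairs $(\eta_i,a_i)$ such that $\bigwedge_i\lambda_{\eta_i,a_i}$ does not annihilate it.

Let $\Psi_i(z)$ be $\gamma$ times coordinate $a_i$ of the true posterior mean at time $k+1$ when $y_{k+1}=\eta_i$. Each $n\times n$ minor of $\partial\Psi$ equals

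$$
\varepsilon^{\kappa+D(n)}\big\{\det[\lambda_{\eta_i,a_i}(P_j')]+O(\varepsilon^{1/2})\big\},
$$

for the corresponding rows and selection. By (12), the $m\times m$ minors are $O(\varepsilon^{e(m)})$. On a small fixed ball, the full determinant has absolute value at least $c\varepsilon^{e(m+1)}$. Thus again $\|(\partial\Psi)^{-1}\|=O(\varepsilon^{-\rho})$.

Lemma 12 gives two records with the same filter state at time $k$ for which some $\Psi_i$ differs by at least $c'\varepsilon^\rho$. Append $\eta_i$ to both. The filter's estimates coincide, while the true means differ by at least $c'\varepsilon^{\rho+1}$. This proves (8). ∎

**Proof of Corollary 3.** For $m=d$, equation (2) gives $2+(2+1)-2=3$. For $m=d(d+3)/2$, we have $\delta(m+1)=3$. The nonzero terms of the sum in (2) are then one 3, $\lceil d/2\rceil$ twos and one 1. For $d=1$, use $\delta(i)=i$. The last claim follows by summing $\delta(i)\sim(d!\,i)^{1/d}$ over a progression of step $d$. ∎

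**Proof of Theorem 4.** When $d=1$, the function $\psi$ has positive second derivative and is not a polynomial, so Section 3.1 applies. Let $d\ge2$. We first construct one population satisfying (C.3).

(i) *One step with $d$ neurons.* Let $\mathcal P_j$ be the space of homogeneous polynomials of degree $j$. Call a space *minimal* if it has the form

$$
V=\mathcal P_1\oplus\dots\oplus\mathcal P_{j-1}\oplus U,\qquad U\subsetneq\mathcal P_j.
$$

The exterior product $\omega_V$ of a basis of $V$ is a nonzero element of $\Lambda_{\dim V}$. Let $n'$ be the codimension of $U$ in $\mathcal P_j$. Call an invertible matrix $B$, with rows $b_i$, *transversal* to $V$ if the powers $(b_i\cdot x)^j$ span a subspace of dimension $\min(d,n')$ in $\mathcal P_j/U$. This condition is open in $U$.

For positive weights $w$, let $T_{B,w}$ be the map (6) at $u=0$ for the function $\sum_iw_ie^{b_i\cdot x}$. Up to a nonzero factor,

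$$
T_{B,w}\omega_V=A^*\operatorname{in}\Big(\omega_V\wedge\bigwedge_i(e^{b_i\cdot x}-1)\Big),\qquad A=B^{-1}\operatorname{diag}(w)^{-1}B^{-T}C.
$$

Suppose that $B$ is transversal to $V$. We claim that the $\operatorname{in}$ term is a nonzero multiple of $\omega_{V'}$ for some minimal $V'$. If $n'\ge d$, take $V'$ to be spanned by $V$ and the $(b_i\cdot x)^j$.

If $n'<d$, choose a basis of the combinations $\sum_ic_i(e^{b_i\cdot x}-1)$ as follows. The degree-$j$ terms of the first $n'$ complete $U$ to $\mathcal P_j$, and those of the others lie in $U$. Modulo $V$, the latter combinations begin with $\sum_ic_i(b_i\cdot x)^{j+1}/(j+1)!$. These $d-n'$ polynomials are independent, because the $b_i\cdot x$ form a coordinate system. Together with $\mathcal P_1,\dots,\mathcal P_j$ they span the required $V'$.

Thus $T_{B,w}\omega_V$ is nonzero and represents the minimal space $A^*V'$. Write each $P\in V'$ as $\tilde P(Bx)$. Then

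$$
P(Ax)=\tilde P(\operatorname{diag}(w)^{-1}\zeta),\qquad\zeta=B^{-T}Cx.
$$

Take $w_i=R^{c_i}$ with rationally independent $c_i$, so that distinct monomials in $\zeta$ are scaled by distinct powers of $R$. Choose a homogeneous basis of $V'$ in echelon form with respect to those powers. After normalization, each basis element converges to its leading monomial as $R\to\infty$. Hence $A^*V'$ converges to a minimal space spanned by monomials in $\zeta$.

(ii) *Alternating two groups.* Call a pair $(B_1,B_2)$ of invertible matrices *compatible* if $B_2$ is transversal to every minimal space spanned by monomials in $B_1^{-T}Cx$, and the same holds with the roles exchanged.

The $j$th powers of unit linear forms span $\mathcal P_j$. For a fixed $V$, some choice of unit rows therefore gives the rank required for transversality. This rank condition is the nonvanishing of a minor, so it holds almost everywhere on the connected analytic manifold $(S^{d-1})^d$. There are only countably many spaces spanned by finitely many monomials. By Fubini's theorem, almost every pair with unit rows is compatible.

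Fix a compatible pair. Every invertible matrix is transversal to $\operatorname{span}(x_1,\dots,x_j)$ for $0\le j\le d$. Start from this space and use $B_1$ and $B_2$ alternately. At each step, part (i) lets us choose $w$ so that the resulting space is as close as we like to a monomial space. The other matrix is then transversal to it. For each $k$ and $j$, we obtain a product of $k$ maps $T_{B,w}$ that does not annihilate $x_1\wedge\dots\wedge x_j$.

(iii) *Realizing the steps in one population.* Fix a unit vector $v$. Choose $d$ independent unit slopes with $\beta\cdot v=1/2$ as the rows of $B_1$. Choose $d$ more with $\beta\cdot v=-1/2$ as the rows of $B_2$. Take all other slopes orthogonal to $v$. Then $B_1^{-1}\mathbf 1=2v$ and $B_2^{-1}\mathbf 1=-2v$. For either group $B$, every slope outside the group satisfies $\beta\cdot B^{-1}\mathbf 1<1$. Perturb the pair to make it compatible while keeping these strict inequalities.

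Given a group $B$ and weights $w$, choose $u$ so that $\beta_i\cdot u=R+\log(w_i/a_i)$ for the neurons in that group. As $R\to\infty$,

$$
e^{-R}\psi(u+x)\longrightarrow\sum_iw_ie^{b_i\cdot x},
$$

with all derivatives at $x=0$. Multiplying $\psi$ by a positive constant multiplies $T_u$ on each $\Lambda_n$ by a nonzero scalar. Also, $T_u$ depends continuously on finitely many derivatives of $\psi$. Every $T_{B,w}$ used in (ii) is therefore a limit of multiples of maps $T_u$. It follows that $\Omega_{k,j}\ne0$ at suitable points $u_0,\dots,u_{k-1}$.

(iv) *Almost every population.* Hold these points fixed, and replace $H^{-1}$ in (6) by the adjugate of $H$. When the slopes span $\mathbb R^d$, this changes $\Omega_{k,j}$ by a nonzero factor. The result is analytic in the slopes on both $(S^{d-1})^N$ and $(\mathbb R^d)^N$. By (iii) it is not identically zero, so its zero set is null. Take the union of these null sets over $k$ and $j$, together with the null set of slopes that fail to span. ∎

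**Proof of Theorem 5.** The proof of Theorem 1 used $K$ only to confine $\pi_{t_0}$. Since $F$ is stable, the laws of the $x_t$ are tight. We have $E\pi_t(|x|>R)=P(|x_t|>R)$. Markov's inequality therefore gives confinement to a large fixed ball with probability as close to one as we wish, uniformly in $t$.

The blocks $(x_{t-\ell+1},\dots,x_t)$ are tight and have uniformly bounded densities. Since $\mathcal W$ is open with null complement, their images under $\nabla\psi$ lie in a fixed compact subset of $\mathcal W$ with probability as close to one as we wish. Given $x_s$, the statistic $y_s$ has mean $\nabla\psi(x_s)$ and covariance $\varepsilon H(x_s)$. By Chebyshev's inequality, the observed window then lies in a slightly larger compact subset of $\mathcal W$, except on a further event of probability $O(\varepsilon)$. On the intersection of these good events, the bounds of Theorem 1 apply. ∎

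## APPENDIX B. Laplace's method

We prove Lemma 6. Let $\eta$ range over a compact subset of $\mathcal Y$, and put $u=\mu(\eta)$. Write

$$
\psi(u+z)-\psi(u)-\eta\cdot z=z^TS(\eta,z)z,\qquad S(\eta,z)=\int_0^1(1-\tau)H(u+\tau z)\,d\tau.
$$

The matrix $S$ is smooth, and it is uniformly positive definite for $|z|\le2$. By convexity, the left side is at least $c|z|$ for $|z|\ge1$. For regular $f$, put

$$
J(f)=\varepsilon^{-d/2}\int f(x)\exp\{-\gamma[\psi(x)-\psi(u)-\eta\cdot(x-u)]\}\,dx,
$$

so that $\pi_\eta(f)=J(fp)/J(p)$. Split the integral with a smooth cutoff $\varphi(x-u)$, where $\varphi=1$ on the unit ball and $\varphi=0$ outside the ball of radius 2.

In the outer part, differentiate with respect to $\eta$ at fixed $x$. This produces only factors polynomial in $\gamma$ and $|x|$, and no derivatives of $f$. By the growth bound on $f$, the outer part and all its $\eta$-derivatives are $O(e^{-c'\gamma})$.

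The inner part is the value at $\sigma=\varepsilon^{1/2}$ of

$$
\Phi(\sigma,\eta)=\int\varphi(\sigma v)f(u+\sigma v)\exp\{-v^TS(\eta,\sigma v)v\}\,dv.
$$

Hold $f$ fixed and let $\sigma$ vary in $[-1,1]$. Each derivative of the integrand in $(\sigma,\eta)$ is dominated by a polynomial in $|v|$ times $e^{-c|v|^2}$, uniformly over a regular family. The substitution $v\mapsto-v$ shows that $\Phi$ is even in $\sigma$. Therefore

$$
J(f)=(2\pi)^{d/2}\det H(u)^{-1/2}f(u)+O(\varepsilon)
$$

locally in $\eta$. Taking the ratio $J(fp)/J(p)$ proves (a).

Now suppose that $f$ and its derivatives of order below $j$ vanish at $u$. On the support of the cutoff,

$$
(fp)(u+\sigma v)=\sigma^jp(u)f_j(v)+O(|\sigma v|^{j+1}).
$$

The same integral gives $\pi_\eta(f)=\varepsilon^{j/2}\{Ef_j(Z)+O(\varepsilon^{1/2})\}$. Applying this to $f-f(u)$, to $g-g(u)$, and to their product proves (b). ∎
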